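# Optimal Retractions onto Small Uniformly Prox-Regular Sets and the Limits of a Projection Scheme for Split Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence condition of Chen, Pitea and Zhu for split systems of nonconvex variational inequalities contains an unbounded factor $l/(l-l')$, caused by the last projection in their scheme. We determine how far this factor can be lowered by using another retraction. The hypotheses of their existence theorem can be met exactly on the sets of circumradius below $2ll'/(l+l')$. We prove that a uniformly $l$-prox-regular set in a Hilbert ball of radius $l\sin\alpha<l$ admits a retraction with Lipschitz constant $\alpha/\sin\alpha$. It admits another that increases distances to points of the set by a factor of at most $1/\cos(\alpha/2)$. Spherical simplices show that both constants are optimal. The first result is a sharp Kirszbraun theorem; at radius $l$ it persists with constant $\pi/2$, except for round spheres. With the second retraction, the scheme converges on consistent problems when $LM<\cos(\alpha/2)$, where $L$ is the nearly uniform Lipschitz constant and $M$ is the actual contraction factor of the inner step. On suitable simplices, every retraction fails for some split system with $L=1$ and $M\le\cos(\alpha/2)$.

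**Keywords:** split problems; prox-regular sets; Lipschitz retractions; Kirszbraun theorem; sharp constants

**MSC:** 47H09; 47J20; 49J40; 54C20

## 1. Introduction

Since the work of Stampacchia [1], variational inequalities have been treated largely through projections. In 2003, Bounkhel et al. [2] carried this approach to uniformly prox-regular sets. In 2012, Censor et al. [3] linked two variational inequalities by a linear operator, and in 2016, Kazmi [4] did the same for systems.

In 2019, Chen, Pitea and Zhu [5] combined these directions. Let $C\subset\mathcal H_1$ be uniformly $l$-prox-regular, let $Q\subset\mathcal H_2$ be uniformly $k$-prox-regular, and let $A,B\colon\mathcal H_1\to\mathcal H_2$ be bounded linear operators. In projection form, their split system (SSNVI) asks for $(x,y)\in C\times C$ with

$$
\begin{aligned}
x&=P_C(\phi_1(y)-\Phi_1(y,x)),& Ax&=P_Q(\psi_1(By)-\Psi_1(By,Ax)),\\
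y&=P_C(\phi_2(x)-\Phi_2(x,y)),& By&=P_Q(\psi_2(Ax)-\Psi_2(Ax,By)).
\end{aligned}\tag{1}
$$

Their algorithm applies an inner map with contraction factor $M$, returns to $C$ by a projection, and then applies a power of a nearly uniformly $L$-Lipschitz operator. The convergence condition in [5, Theorem 2] is

$$LwM<1,\qquad w=\frac{l}{l-l'},\tag{2}$$

where $w$ is the classical Lipschitz constant of $P_C$ on the tube of width $l'<l$ around $C$ [6–8]. The last projection only has to bring the point back to $C$, so any retraction could replace it. We ask for the smallest factor that a retraction can achieve.

On a circle of radius $l$, no retraction of the tube has Lipschitz constant below $w$. However, we show that the hypotheses of [5] confine $C$ to a ball of radius $l\sin\alpha<l$. For small weakly convex sets, Balashov and Repovš [9] obtained a retraction by projecting first onto the closed convex hull and then onto the set. In our setting its Lipschitz constant can equal $1/\cos\alpha$, as on a circular arc, and this is again unbounded.

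We prove that the optimal constant for sets in such a ball is $\alpha/\sin\alpha<\pi/2$. This follows from an extension theorem that loses exactly this factor against the theorem of Kirszbraun and Valentine [10,11]. Its two-point case is the known sharp bound $2l\arcsin(\|x-y\|/2l)$ for the length of a shortest path in $C$ [12,13]. We are not aware of an earlier sharp constant for general data.

We then show that a suitable retraction weakens (2) to $LM<\cos(\alpha/2)$, and that no choice of retraction depending only on $C$ permits a larger threshold. In this lower bound, $M$ is the actual contraction factor of the inner map. We do not claim that the explicit upper estimate for it in [5] is sharp.

Two ideas in the proof are borrowed. The use of barycentres to intersect balls comes from the proofs of Kirszbraun's theorem under curvature bounds [14,15]; our spherical extension step is an analogue, for the ambient distance, of their curvature-one case. The map that wraps a ball onto a spherical cap is a rescaling of the one in Baillon's fixed-point-free example [16].

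## 2. Preliminaries

All Hilbert spaces are real and nonzero. We write $\mathbb B(c,R)$ for a closed ball and $\operatorname{rad}C$ for the infimum of the radii of balls containing $C$. The distance to $C$ is $d_C$, and $U(l')=\{z:d_C(z)<l'\}$.

**Definition 1.** [7,8] *A nonempty closed set $C\subset\mathcal H$ is uniformly $l$-prox-regular, $0<l<\infty$, if every proximal normal $v$ at every $x\in C$ satisfies*
$$\langle v,y-x\rangle\le\frac{\|v\|}{2l}\|y-x\|^2,\qquad y\in C.$$

**Proposition 1.** [7,8] *For such a set, $P_C$ is well defined, single-valued and continuous on $U(l)$. For $0<l'<l$, it is $l/(l-l')$-Lipschitz on $U(l')$.*

In proofs we rescale so that $l=1$. If $d=d_C(z)<1$, applying Definition 1 to $z-P_Cz$ gives

$$\|z-x\|^2\ge d^2+(1-d)\|P_Cz-x\|^2,\qquad x\in C.\tag{3}$$

**Proposition 2.** [10,11] *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

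**Definition 2.** *Let $C\subset E\subset\mathcal H$. A retraction is a map $r\colon E\to C$ that fixes every point of $C$; continuity is not required. Its Lipschitz constant is $\operatorname{Lip}(r)$. Its Fejér constant $\operatorname{Fej}(r)$ is the least $\kappa\in[0,\infty]$ such that*
$$\|r(z)-x\|\le\kappa\|z-x\|,\qquad z\in E,\ x\in C.$$

For projections, one-point estimates of this kind were studied by Hesse and Luke [17].

The next definition records the hypotheses of [5, Theorem 1], which are also assumed in [5, Theorem 2].

**Definition 3.** *Let $0<l'<l$. A uniformly $l$-prox-regular set $C\subset\mathcal H$ is $l'$-admissible if there are operators $\Phi_i\colon\mathcal H\times\mathcal H\to\mathcal H$ and $\phi_i\colon C\to C$, $i=1,2$, such that:*

- *(H1) $\Phi_i$ is $\mu_i$-Lipschitz and $\nu_i$-strongly monotone in the first variable, and $\|\Phi_i\|<l'$ on $C\times C$;*
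- *(H2) $\phi_i$ is $\zeta_i$-Lipschitz and $\theta_i$-strongly monotone;*
- *(H3) $\chi_1+\chi_2<1$, where $\chi_i=w\big(\sqrt{1-2\theta_i+\zeta_i^2}+\sqrt{1-2\nu_i+\mu_i^2}\big)$.*

One family of sets supplies all our lower bounds for radii below $l$.

**Example 1.** Let $N\ge1$ and $0<\alpha<\pi/2$. Take a unit vector $e_0\in\mathbb R^{N+1}$ and unit vectors $u_0,\dots,u_N\perp e_0$ with $\langle u_i,u_j\rangle=-1/N$ for $i\ne j$. Put

$$a_i=\cos\alpha\,e_0+\sin\alpha\,u_i,\qquad c=\cos\alpha\,e_0,\qquad \omega=\cos^2\alpha-\frac{\sin^2\alpha}{N}.$$

Then $c$ is the centroid of the vertices $a_i$, and $\langle a_i,a_j\rangle=\omega$ for $i\ne j$. Let $\Sigma_{N,\alpha}$ be the set of unit vectors that are nonnegative combinations of the $a_i$. For $N=1$ it is a circular arc.

This set is uniformly $1$-prox-regular in any Hilbert space containing $\mathbb R^{N+1}$. Indeed, let $v$ be a proximal normal at $x$, and let $y$ be another point of the set. The curve $(x+sy)/\|x+sy\|$, $s\ge0$, stays in the set and has initial velocity $y-\langle x,y\rangle x$. Hence $\langle v,y-\langle x,y\rangle x\rangle\le0$, and

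$$\langle v,y-x\rangle\le-(1-\langle x,y\rangle)\langle v,x\rangle\le\tfrac12\|v\|\|y-x\|^2.$$

The coefficients of a nonnegative combination of norm one sum to at least $1$. Thus $\langle x,e_0\rangle\ge\cos\alpha$ on $\Sigma_{N,\alpha}$, and $\Sigma_{N,\alpha}\subset\mathbb B(c,\sin\alpha)$. For the same reason,

$$\langle x,y\rangle\ge\omega\quad\text{for all }x,y\in\Sigma_{N,\alpha},\qquad\text{provided }\omega\ge0.\tag{4}$$

## 3. Optimal Retractions onto Prox-Regular Sets

In Lemmas 1 and 2, $C$ is uniformly $1$-prox-regular. For a finite convex combination $m=\sum\gamma_ix_i$, its variance is

$$V=\sum_i\gamma_i\|x_i-m\|^2=\frac12\sum_{i,j}\gamma_i\gamma_j\|x_i-x_j\|^2.$$

For every $z$ we have $\sum\gamma_i\|z-x_i\|^2=V+\|z-m\|^2$.

The first lemma is a variance form of a familiar convex hull estimate (compare [18]).

**Lemma 1.** *If $x_i\in C$ and $V\le1$, then*
$$d_C(m)\le1-\sqrt{1-V},\qquad V+d_C(m)^2\le2-2\sqrt{1-V}.$$

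**Proof.** Put $d=d_C(m)$. Since $d^2\le V$, the first inequality is clear if $V=1$ or $d=0$. Otherwise $0<d<1$, and averaging (3) with $z=m$ gives $V\ge d^2+(1-d)(V+d^2)$. This reduces to $V\ge2d-d^2$, that is, $(1-d)^2\ge1-V$. The second inequality follows by squaring the first. □

**Lemma 2.** *Let $(x_i)_{i\in I}$ be a nonempty bounded family in $C$, and let $(\rho_i)_{i\in I}$ be a bounded family of nonnegative numbers. Suppose that the supremum of $d_C$ over the convex hull of the $x_i$ is less than $1$, and that every finite convex combination satisfies*

$$V+d_C(m)^2\le\sum_i\gamma_i\rho_i^2.\tag{5}$$

*Then some $p\in C$ satisfies $\|p-x_i\|\le\rho_i$ for all $i\in I$.*

**Proof.** Let $Y\subset\mathcal H\times\mathbb R$ be the closed convex hull of the points $q_i=(x_i,\|x_i\|^2-\rho_i^2)$. It is bounded, hence weakly compact. For $q=(m,b)$ define

$$\Lambda(p,q)=\|p\|^2-2\langle p,m\rangle+b,\qquad \Theta(q)=\inf_{p\in C}\Lambda(p,q)=d_C(m)^2-\|m\|^2+b.$$

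The function $\Theta$ is continuous and concave, so it attains its maximum on $Y$ at some $\bar q=(\bar m,\bar b)$. By (5) and continuity, $\Theta(\bar q)\le0$. Also, $d_C(m)<1$ for all $(m,b)\in Y$.

Fix $i$. For $0<s<1$, put $p_s=P_C((1-s)\bar m+sx_i)$. Then

$$
\begin{aligned}
\Theta(\bar q)\ge\Theta((1-s)\bar q+sq_i)&=(1-s)\Lambda(p_s,\bar q)+s\Lambda(p_s,q_i)\\
&\ge(1-s)\Theta(\bar q)+s\Lambda(p_s,q_i).
\end{aligned}
$$

Thus $\|p_s-x_i\|^2-\rho_i^2=\Lambda(p_s,q_i)\le\Theta(\bar q)\le0$. As $s\to0$, Proposition 1 gives $p_s\to P_C\bar m$. This limit does not depend on $i$, so it is the required point. □

**Lemma 3.** *Let $0<\alpha\le\pi/2$ and $\lambda=\alpha/\sin\alpha$. Map $\mathbb B(0,\sin\alpha)\subset\mathcal H$ into the unit sphere of $\mathcal H\times\mathbb R$ by*
$$\xi(\rho u)=(\sin(\lambda\rho)\,u,\ \cos(\lambda\rho)),\qquad \|u\|=1,\quad 0\le\rho\le\sin\alpha.$$
*The last coordinate of $\xi$ is at least $\cos\alpha$, and*
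$$\|x-y\|\le\|\xi(x)-\xi(y)\|\le\lambda\|x-y\|.$$

**Proof.** The first claim holds because $\lambda\rho\le\alpha$. For $x=\rho u$ and $y=\sigma v$ with $u,v$ unit vectors,

$$
\begin{aligned}
\|x-y\|^2&=(\rho-\sigma)^2+\rho\sigma\|u-v\|^2,\\
\|\xi(x)-\xi(y)\|^2&=4\sin^2\frac{\lambda(\rho-\sigma)}2+\sin(\lambda\rho)\sin(\lambda\sigma)\|u-v\|^2.
\end{aligned}
$$

By concavity, $s\le\sin(\lambda s)\le\lambda s$ on $[0,\sin\alpha]$. Apply this with $s=\rho$, $s=\sigma$ and $s=|\rho-\sigma|/2$. □

**Lemma 4.** *Let $r$ be a retraction onto $\Sigma_{N,\alpha}$ whose domain contains the convex hull of this set. Then*
$$\operatorname{Lip}(r)\ge\frac{\alpha}{\sin\alpha},\qquad \operatorname{Fej}(r)\ge\frac1{\cos(\alpha/2)}.$$
*Moreover, some vertex satisfies $\|r(c)-a_i\|\ge2\sin(\alpha/2)$.*

**Proof.** Put $p=r(c)$. The average of the numbers $\langle p,a_i\rangle$ is $\langle p,c\rangle\le\cos\alpha$. Hence some $a_i$ makes an angle of at least $\alpha$ with $p$, and $\|p-a_i\|\ge2\sin(\alpha/2)$. Since $\|c-a_i\|=\sin\alpha$, the Fejér bound follows.

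If $r$ is Lipschitz, it maps the segment $[c,a_i]$, of length $\sin\alpha$, to a path on the unit sphere from $p$ to $a_i$. That path has length at least $\alpha$. □

Both lower bounds are matched for every prox-regular set of the same size.

**Theorem 1.** *Let $C\subset\mathcal H$ be uniformly $l$-prox-regular, and let $0<\alpha<\pi/2$.*

- *(i) Let $E$ be a nonempty subset of a Hilbert space $X$, and let $F\colon E\to C$ be Lipschitz, with image in a closed ball of radius $l\sin\alpha$. Then $F$ extends to a map $X\to C$ with Lipschitz constant at most $(\alpha/\sin\alpha)\operatorname{Lip}(F)$.*
- *(ii) If $C$ itself lies in such a ball, there are retractions $r_1,r_2\colon\mathcal H\to C$ with*
$$\operatorname{Lip}(r_1)\le\frac{\alpha}{\sin\alpha},\qquad\operatorname{Fej}(r_2)\le\frac1{\cos(\alpha/2)}.$$

*For each $\alpha$, none of these constants can be lowered, even in the plane.*

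**Proof.** Let $l=1$, and let the ball be $\mathbb B=\mathbb B(0,\sin\alpha)$.

(i) Consider maps $r\colon Z\to C$, with $C\cap\mathbb B\subset Z\subset\mathbb B$, that fix $C\cap\mathbb B$ pointwise and satisfy

$$\|r(z)-r(z')\|\le\|\xi(z)-\xi(z')\|,\qquad z,z'\in Z.\tag{6}$$

By Lemma 3, the identity on $C\cap\mathbb B$ is such a map. Zorn's lemma gives a maximal one.

Suppose that $z\in\mathbb B\setminus Z$. Write $Z=\{z_i:i\in I\}$, and put $x_i=r(z_i)$ and $\rho_i=\|\xi(z)-\xi(z_i)\|$. Both families are bounded. Given a finite convex combination of the $x_i$, let $\bar\xi=\sum\gamma_i\xi(z_i)$. By (6),

$$V\le\frac12\sum_{i,j}\gamma_i\gamma_j\|\xi(z_i)-\xi(z_j)\|^2=1-\|\bar\xi\|^2.$$

Lemma 1 now gives

$$d_C(m)\le1-\|\bar\xi\|\le1-\cos\alpha<1\tag{7}$$

and

$$V+d_C(m)^2\le2-2\|\bar\xi\|\le2-2\langle\xi(z),\bar\xi\rangle=\sum_i\gamma_i\rho_i^2.$$

Lemma 2 supplies a value $r(z)\in C$ that preserves (6), contrary to maximality. Hence $Z=\mathbb B$, and $\operatorname{Lip}(r)\le\alpha/\sin\alpha$ by Lemma 3.

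Extend $F$ to $\tilde F\colon X\to\mathcal H$ by Proposition 2. The map $r\circ P_{\mathbb B}\circ\tilde F$ is the required extension.

(ii) For $r_1$, apply (i) to the identity of $C$. For $r_2$, put $\kappa=1/\cos(\alpha/2)$ and fix $z\in\mathcal H$. Every convex combination of points of $C$ has $V\le\sin^2\alpha$. By Lemma 1, $d_C(m)\le1-\cos\alpha$ and

$$V+d_C(m)^2\le\frac{2V}{1+\sqrt{1-V}}\le\frac{2V}{1+\cos\alpha}=\kappa^2V\le\sum_i\gamma_i\kappa^2\|z-x_i\|^2.$$

Apply Lemma 2 to all points $x\in C$, with radii $\kappa\|z-x\|$, and call the resulting point $r_2(z)$. If $z\in C$, the radius at $x=z$ is zero, so $r_2(z)=z$.

Lemma 4 with $N=1$ proves optimality. □

At radius exactly $l$, the only obstruction is a round sphere.

**Theorem 2.** *Let $C\subset\mathcal H$ be uniformly $l$-prox-regular and contained in a closed ball of radius $l$. Exactly one of the following holds:*

- *(i) There is a retraction $\mathcal H\to C$ with Lipschitz constant at most $\pi/2$.*
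- *(ii) $C$ is a sphere of radius $l$ in a closed affine subspace, and every retraction $\mathcal H\to C$ has Lipschitz constant at least $\pi$.*

**Proof.** Let $l=1$ and $C\subset\mathbb B=\mathbb B(0,1)$.

Suppose first that $d_C(0)<1$. Every convex combination of points of $C$ has $V\le1-\|m\|^2$, so $d_C(m)\le1-\|m\|$ by Lemma 1. Also $d_C(m)\le d_C(0)+\|m\|$. Hence

$$d_C(m)\le\tfrac12(1+d_C(0))<1.$$

With this bound in place of (7), the proof of Theorem 1(i) works for $\alpha=\pi/2$ and gives (i).

Otherwise $C$ lies on the unit sphere. For a nonzero convex combination $m$, the inequality $d_C(m)\le1-\|m\|$ forces $P_Cm=m/\|m\|$. Therefore the closed cone $K=\{sx:s\ge0,\ x\in C\}$ is convex.

If $K$ is a subspace, then $C$ is its unit sphere. A Lipschitz retraction $r$ maps the segment $[0,-r(0)]$, of length $1$, to a path in $C$ between antipodal points. This gives (ii).

If $K$ is not a subspace, choose $x\in K$ with $-x\notin K$. Let $e$ be the normalization of the nonzero vector $x+P_K(-x)$. Then $e\in K$, and $\langle e,y\rangle\ge0$ for all $y\in K$, because $-x-P_K(-x)$ lies in the polar cone.

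We may assume that $\dim\mathcal H\ge2$, since otherwise $C=\{e\}$. Write $y\in K\cap\mathbb B$ as $y=\rho u+he$, where $u\perp e$ is a unit vector and $\rho,h\ge0$. Put $\hat y=(\rho,h)$ and $q(\beta)=(\sin\beta,\cos\beta)$. On the quarter disc, define the $\pi/2$-Lipschitz function

$$\vartheta(\hat y)=\max_{0\le\beta\le\pi/2}\Big(\beta-\frac\pi2\|\hat y-q(\beta)\|\Big)_+.$$

Let $\hat y=sq(\varphi)$, with $0\le s\le1$ and $0\le\varphi\le\pi/2$. For $\beta\ge\varphi$,

$$\|\hat y-q(\beta)\|\ge\sin(\beta-\varphi)\ge\tfrac2\pi(\beta-\varphi).$$

Thus $0\le\vartheta\le\varphi$, and $\vartheta=\varphi$ when $s=1$. In particular, $\vartheta=0$ when $\rho=0$, so $\vartheta\le\pi\rho/2$ everywhere.

Set $r(y)=\sin\vartheta\,u+\cos\vartheta\,e$. This unit vector is a nonnegative combination of $y$ and $e$, so it lies in $C$. It equals $y$ when $y\in C$. Finally,

$$
\begin{aligned}
\|r(y)-r(y')\|^2&=4\sin^2\frac{\vartheta-\vartheta'}2+\sin\vartheta\sin\vartheta'\,\|u-u'\|^2\\
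&\le\frac{\pi^2}4\big(\|\hat y-\hat y'\|^2+\rho\rho'\|u-u'\|^2\big)=\frac{\pi^2}4\|y-y'\|^2.
\end{aligned}
$$

The map $r\circ P_{K\cap\mathbb B}$ gives (i). □

**Corollary 1.** *Let $0<D\le\sqrt2\,l$. A uniformly $l$-prox-regular set of diameter at most $D$ is a retract of $\mathcal H$ with Lipschitz constant at most*
$$\frac{\sqrt2\,l}{D}\arcsin\frac{D}{\sqrt2\,l}.$$
*No smaller constant is valid in all dimensions.*

**Proof.** Let $l=1$. By Jung's theorem in Hilbert space [19], the set lies in a closed ball of radius $D/\sqrt2$. Since unit spheres have diameter $2$, Theorems 1 and 2 give the upper bound.

For the lower bound, choose $\alpha_N$ with $\sin^2\alpha_N=ND^2/(2N+2)$. Then $\omega=1-D^2/2\ge0$, so $\Sigma_{N,\alpha_N}$ has diameter $D$ by (4). Apply Lemma 4 and let $N\to\infty$. □

This constant exceeds the shortest-path bound $(2l/D)\arcsin(D/2l)$ of [12,13]. Thus distortion of lengths between pairs of points does not determine the retraction constant.

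We now identify the sets to which the theory of [5] applies.

**Lemma 5.** *A uniformly $l$-prox-regular set is $l'$-admissible if and only if $\operatorname{rad}C<2ll'/(l+l')$.*

**Proof.** Let $l=1$ and $t=l'$. If $C$ is admissible, some $\chi_i$ is less than $1/2$. Since $\mu_i\ge\nu_i$,

$$1-\nu_i\le\sqrt{1-2\nu_i+\mu_i^2}<\frac{1-t}2.$$

Hence $\nu_i>(1+t)/2$. Fix $y_0\in C$ and put $F=\Phi_i(\cdot,y_0)$. Strong monotonicity makes $F^{-1}\colon F(C)\to C$ a $1/\nu_i$-Lipschitz map. Extend it by Proposition 2, and let $o$ be its value at $0$. For $x\in C$,

$$\|x-o\|\le\frac{\|F(x)\|}{\nu_i}\le\frac t{\nu_i}<\frac{2t}{1+t}.$$

Conversely, let $C\subset\mathbb B(o,R)$ with $R<2t/(1+t)$. Choose $\nu\in((1+t)/2,1)$ with $\nu R<t$. The operators $\phi_i=I$ and $\Phi_i(x,y)=\nu(x-o)$ satisfy (H1)–(H3), with $\chi_i=(1-\nu)/(1-t)<1/2$. □

**Theorem 3.** *Let $\dim\mathcal H\ge2$ and $0<l'<l$. Put*
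$$t=\frac{l'}l,\qquad s=\frac{2t}{1+t},\qquad\alpha_*=\arcsin s,\qquad\delta=\min\{t,2s^2\}.$$
*Take suprema over all $l'$-admissible uniformly $l$-prox-regular sets $C\subset\mathcal H$, and infima over all retractions $r\colon U(l')\to C$. Then*

$$\sup_C\inf_r\operatorname{Lip}(r)=\frac{\alpha_*}{\sin\alpha_*}<\frac\pi2,\qquad \sup_C\inf_r\operatorname{Fej}(r)=\frac1{\cos(\alpha_*/2)}<\sqrt2.\tag{8}$$

*Both values are smaller than $w$. For the metric projection on $U(l')$,*

$$\sup_C\operatorname{Lip}(P_C)=w,\qquad\sup_C\operatorname{Fej}(P_C)=\Big(1-\delta+\frac{\delta^2}{4s^2}\Big)^{-1/2}.\tag{9}$$

**Proof.** Let $l=1$. The upper bounds in (8) follow from Lemma 5 and Theorem 1. Next,

$$\cos^2\alpha_*=\frac{(1-t)(1+3t)}{(1+t)^2}>(1-t)^2,$$

because $1+3t>1+t-t^2-t^3$. Both values in (8) are therefore at most $1/\cos\alpha_*<w$.

For $\alpha<\alpha_*$, the arc $\Sigma_{1,\alpha}$ is admissible. By Lemma 1, its convex hull lies within distance $1-\cos\alpha<t$ of it, hence in $U(t)$. Lemma 4 gives the lower bounds in (8) as $\alpha\uparrow\alpha_*$.

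On this arc, $P_C((1-d)a_i)=a_i$ for $0\le d<t$. Letting $d\uparrow t$ shows that the bound $w$ of Proposition 1 is attained.

Finally, let $C$ be admissible, $x\in C$, $d=d_C(z)<t$ and $P_Cz\ne x$. Since $\|P_Cz-x\|\le2s$, inequality (3) gives

$$\frac{\|z-x\|^2}{\|P_Cz-x\|^2}\ge1-d+\frac{d^2}{4s^2}\ge1-\delta+\frac{\delta^2}{4s^2}.$$

On the arc, with $z=(1-d)a_0$ and $x=a_1$, the left side equals $1-d+d^2/(4\sin^2\alpha)$. Let $d\uparrow\delta$ and $\alpha\uparrow\alpha_*$. □

## 4. Iterative Algorithm

Equip $\mathcal H_1\times\mathcal H_1$ with the norm $\|(x,y)\|_*=\|x\|+\|y\|$. For a stepsize $\varsigma>0$, the inner map $G=(G_1,G_2)$ of [5] is given by

$$
\begin{aligned}
f&=P_C(\phi_1(y)-\Phi_1(y,x)),& g&=P_C(\phi_2(x)-\Phi_2(x,y)),\\
h&=P_Q(\psi_1(Bg)-\Psi_1(Bg,Af)),& j&=P_Q(\psi_2(Af)-\Psi_2(Af,Bg)),\\
G_1(x,y)&=f+\varsigma A^*(h-Af),& G_2(x,y)&=g+\varsigma B^*(j-Bg).
\end{aligned}\tag{10}
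$$

Let $S_1,S_2\colon C\to C$ be nearly uniformly $L$-Lipschitz. This means that $\|S_i^nx-S_i^ny\|\le L(\|x-y\|+b_{i,n})$, where $0\le b_{i,n}\to0$. Let $\iota_n\in(0,1)$ with $\sum\iota_n=\infty$. For a retraction $r$ onto $C$, define $v_n=(x_n,y_n)$ by

$$
\begin{cases}
x_{n+1}=(1-\iota_n)x_n+\iota_nS_1^n\,r(G_1(v_n)),\\
y_{n+1}=(1-\iota_n)y_n+\iota_nS_2^n\,r(G_2(v_n)).
\end{cases}\tag{11}
$$

The choice $r=P_C$ is the algorithm of [5]. Its analysis there uses the inner map through the estimate

$$\|G(v_n)-v^*\|_*\le M\|v_n-v^*\|_*,\tag{12}$$

where $v^*$ is the solution.

**Theorem 4.** *Let $C$ be uniformly $l$-prox-regular and contained in a closed ball of radius $l\sin\alpha$, where $0<\alpha<\pi/2$. Let $r=r_2$ be the retraction of Theorem 1. Suppose that $v^*=(x^*,y^*)$ solves (1), that $S_1x^*=x^*$ and $S_2y^*=y^*$, and that $G$ is defined and satisfies (12) at every iterate. If*
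$$LM<\cos(\alpha/2),$$
*then $v_n\to v^*$ strongly. In particular, $LM\le1/\sqrt2$ suffices for every such $\alpha$.*

**Proof.** Put $\varrho=LM/\cos(\alpha/2)<1$. The bound on $\operatorname{Fej}(r)$ and (12) give

$$\|v_{n+1}-v^*\|_*\le\big(1-\iota_n(1-\varrho)\big)\|v_n-v^*\|_*+\iota_nL(b_{1,n}+b_{2,n}).$$

Fix $\varepsilon>0$. For large $n$ we have $L(b_{1,n}+b_{2,n})\le(1-\varrho)\varepsilon$, and hence

$$(\|v_{n+1}-v^*\|_*-\varepsilon)_+\le\big(1-\iota_n(1-\varrho)\big)(\|v_n-v^*\|_*-\varepsilon)_+.$$

Since $\sum\iota_n=\infty$, it follows that $\limsup\|v_n-v^*\|_*\le\varepsilon$. □

On admissible sets we may take $\alpha<\alpha_*$, so this condition is weaker than (2) by Theorem 3.

We next show that it cannot be relaxed, even for inner maps arising from split systems that satisfy (H1)–(H3). The construction places the solution at a vertex of a simplex. We take the dimension large enough for all angles between vertices to be acute.

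**Theorem 5.** *Let $0<\alpha<\pi/2$, $N>\tan^2\alpha$, $C=\Sigma_{N,\alpha}$, $l=1$ and $\sqrt{1-\omega^2}<l'<1$. For every retraction $r\colon U(l')\to C$, there is a system (1) with $\mathcal H_1=\mathcal H_2=Q=\mathbb R^{N+1}$, together with a stepsize $\varsigma$, such that:*

- *(i) (H1)–(H3) hold, the operators $\psi_i$ and $\Psi_i$ are Lipschitz and strongly monotone (in the first variable), and (1) has exactly one solution $v^*$;*
- *(ii) $G$ is defined everywhere, fixes $v^*$, and has Lipschitz constant at most $\cos(\alpha/2)$ for $\|\cdot\|_*$;*
- *(iii) the stepsize conditions $\varsigma<2/\|A\|^2$ and $\varsigma(1+\|A^*(h-Af)\|)<l'$ hold, as do their analogues for $B$;*
- *(iv) for $S_1=S_2=I$ and every choice of $(\iota_n)$, iteration (11) has a constant orbit in $C\times C$ different from $v^*$.*

**Proof.** The choice of $N$ gives $0<\omega<\cos\alpha$. Hence $\sin\alpha<l'$ and $c\in U(l')$. Put $p=r(c)$. By Lemma 4, some vertex $x^*$ satisfies $\|p-x^*\|\ge2\sin(\alpha/2)$. Let $x'$ be another vertex, and define

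$$\tau(x)=P_{[0,1]}\left(\frac{\langle x-x^*,p-x^*\rangle}{\|p-x^*\|^2}\right),\qquad J(x)=x^*+\tau(x)(c-x^*).$$

Then

$$J(x^*)=x^*,\qquad J(p)=c,\qquad\operatorname{Lip}(J)\le\frac{\sin\alpha}{2\sin(\alpha/2)}=\cos\frac\alpha2.\tag{13}$$

We construct a system whose inner map is $G(x,y)=(J(x),J(y))$.

*The operators on $C$.* For $\varepsilon>0$, set

$$\phi_i=I,\qquad\Phi_i(x,y)=x-\omega x^*-\varepsilon\tau(x)x'.$$

By (4), $\|x-\omega x^*\|^2\le1-\omega^2$ on $C$. Thus $\|\Phi_i\|\le\sqrt{1-\omega^2}+\varepsilon<l'$ on $C\times C$ for small $\varepsilon$.

Put $\varepsilon'=\varepsilon/\|p-x^*\|$. We may take $\nu_i=1-\varepsilon'$, $\mu_i=1+\varepsilon'$ and $\theta_i=\zeta_i=1$. Then $\chi_i=w\sqrt{4\varepsilon'+\varepsilon'^2}$, so (H1)–(H3) hold for small $\varepsilon$. Fix such an $\varepsilon$, and let

$$\eta(s)=\frac{\omega x^*+\varepsilon sx'}{\|\omega x^*+\varepsilon sx'\|}\in C,\qquad0\le s\le1.$$

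The nearest point of the unit sphere to a nonzero vector is its normalization. Hence, in (10),

$$f=\eta(\tau(y)),\qquad g=\eta(\tau(x)).$$

The map $\eta\circ\tau$ fixes $x^*$. By Proposition 1, its Lipschitz constant on $C$ is at most $w\varepsilon'<1$. Therefore $v^*=(x^*,x^*)$ is the only solution of the two equations of (1) that involve $P_C$.

*The operators on $Q$.* The vectors $x^*$ and $x'$ are linearly independent. Thus $\eta$ is a regular injective parametrization of a compact circular arc, and $\eta^{-1}$ is Lipschitz. By Proposition 2, there is a Lipschitz map $W\colon\mathbb R^{N+1}\to\mathbb R^{N+1}$ with

$$W(\eta(s))=x^*+s(c-x^*),\qquad0\le s\le1.$$

Choose $b>\operatorname{Lip}(W)$, and choose $a>0$ with $a^{-2}+\sin\alpha<l'$. Set

$$A=B=aI,\qquad\varsigma=a^{-2},\qquad\Psi_i(u,u')=bu,\qquad\psi_i(u)=bu+aW(u/a).$$

The operators $\Psi_i$ and $\psi_i$ are Lipschitz and strongly monotone in $u$. Since $P_Q=I$ and $W(x^*)=x^*$, the point $v^*$ also satisfies the other two equations of (1). This proves (i).

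*The iteration.* In (10) we now have $h=aW(g)$ and $j=aW(f)$. Hence

$$G_1(x,y)=W(g)=J(x),\qquad G_2(x,y)=W(f)=J(y),$$

and (13) proves (ii).

For (iii), we have $\varsigma\|A\|^2=1$ and

$$\varsigma(1+\|A^*(h-Af)\|)=a^{-2}+\|J(x)-f\|\le a^{-2}+\sin\alpha+\|x^*-f\|.$$

The last term is at most $2\varepsilon/\omega$. We may take $\varepsilon$ above so small that $\sin\alpha+2\varepsilon/\omega<l'$, and then enlarge $a$ until the right side is below $l'$. The conditions for $B$ follow in the same way.

Finally, $G(p,p)=(c,c)$ and $r(c)=p$. With $S_1=S_2=I$, the orbit starting at $(p,p)$ is constant. Since $p\ne x^*$, this proves (iv). □

Here $Q$ is uniformly $k$-prox-regular for every $k$, and the values of $\Psi_i$ used in (10) have norm $ab$. The requirement in [5] that these norms be below some $k'<k$ is therefore met as well.

## 5. Numerical Example

Table 1 evaluates the formulas of Theorem 3.

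**Table 1.** Worst-case constants on $l'$-admissible sets.

| $l'/l$ | $\operatorname{Lip}(P_C)=w$ | $\operatorname{Fej}(P_C)$ | Best $\operatorname{Lip}(r)$ | Best $\operatorname{Fej}(r)$ |
|---|---|---|---|---|
| $0.1$ | $1.111$ | $1.017$ | $1.006$ | $1.004$ |
| $0.5$ | $2$ | $1.249$ | $1.095$ | $1.070$ |
| $0.9$ | $10$ | $1.752$ | $1.314$ | $1.231$ |
| $\to1$ | $\infty$ | $2$ | $\pi/2$ | $\sqrt2$ |

For $l'/l=0.9$, condition (2) requires $LM<0.1$, whereas Theorem 4 allows $LM\le0.812$.

To illustrate Theorem 5, take $\alpha=\pi/3$ and $N=4$. Then $\omega=1/16$, and $l'=0.999$ is allowed. For $r=P_C$ we obtain $p=e_0$ and $\|p-x^*\|=1$. The inner map is a contraction with constant at most $\sqrt3/2$, yet both components of the orbit starting at $(e_0,e_0)$ remain at distance $1$ from the solution.

## 6. Conclusions

For uniformly $l$-prox-regular sets in a ball of radius $l\sin\alpha<l$, the optimal Lipschitz and Fejér retraction constants are $\alpha/\sin\alpha$ and $1/\cos(\alpha/2)$. Every set covered by the existence theorem of [5] is of this kind. After a change of retraction, the unbounded factor $w$ in (2) can be replaced by $1/\cos(\alpha/2)<\sqrt2$. When $M$ is the actual contraction factor of the inner map, Theorem 5 excludes any further improvement in terms of $\alpha$ and $LM$. Our optimal retractions come from existence arguments, and we have not addressed their efficient computation.
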